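# Functional mixture regression without models for group membership or error distributions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Functional mixture regression (FMR) describes a population of latent groups, each following its own functional linear model. It is usually fitted with normal errors and with membership probabilities that are constant or parametric. We show that neither specification is needed for rate-optimal estimation. Membership may depend on the predictor curves in any way, and each group may have its own unknown error distribution.

We assume a fixed number of groups of nonvanishing relative size, with separated regression functions in a Sobolev ball. Within groups, the errors have finite variance and are independent of the predictor. The curves are fully or sufficiently densely observed, with polynomially decaying eigenvalues, scores of bounded kurtosis, and low-dimensional projections of bounded density. Our estimator partitions the sample so that, within each part, the residuals are nearly independent of the functional principal component scores. It selects the number of groups consistently. With a suitable truncation level, it estimates every regression function at the minimax rate for known labels, in both the $L^2$ and prediction norms. It also recovers the group sizes and mean curves. Without separation, a polynomial rate still holds in the prediction norm. We do not claim that the estimator is efficiently computable.

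*Keywords:* Characteristic function; Functional linear model; Functional principal components; Minimax rate; Mixture of experts; Semiparametric mixture.

## 1. INTRODUCTION

The basic model linking a scalar response $Y$ to a random curve $X$, with mean $\mu$ on a compact interval $\mathcal T$, is the functional linear model (FLM)

$$Y=\int_{\mathcal T}\beta(t)\{X(t)-\mu(t)\}\,dt+\varepsilon. \tag{1.1}$$

Here the intercept is absorbed into $\varepsilon$. Optimal rates for (1.1) are given by Hall and Horowitz (2007) and Cai and Yuan (2012), and for discretely observed curves by Yan and Yao (2026).

Yao *and others* (2011) introduced FMR, in which subject $i$ has an unobserved label $z_i\in\{1,\dots,K\}$ and

$$Y_i=\int_{\mathcal T}\beta_{z_i}(t)\{X_i(t)-\mu(t)\}\,dt+\varepsilon_i. \tag{1.2}$$

Their aim was to discover distinct regression mechanisms. They proved consistency for a model truncated at a fixed number of principal components, with $K$ given, normal errors, and labels independent of the curves. Their examples show why one would like to do without these conditions. In the growth study the latent groups are the sexes, and a child's growth curve may well carry information about sex. In the medfly study the response is a remaining lifetime, for which normality is at best an approximation.

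Removing the conditions raises two difficulties. The membership probability $P(z=k\mid X)$ becomes an unrestricted function on an infinite-dimensional space, so it cannot be estimated at any uniform rate. In addition, an unrestricted error distribution can itself look like a mixture. We show that neither difficulty affects the rate of estimation. Under the conditions in the Summary, an unlabeled union of $K$ samples from FLMs determines the $K$ regression functions at the same rate as the $K$ labeled samples would.

Earlier methods relax one specification or the other. Parametric membership probabilities lead to mixtures of experts (Jiang and Tanner, 1999), extended to curves by Chamroukhi *and others* (2022). Hoshikawa (2013) instead models the predictor distribution in each group. Huang and Yao (2012) allow smooth membership probabilities in a low-dimensional covariate, with normal errors. Makkuva *and others* (2019) estimate the regression vectors before the membership parameters, for Gaussian covariates and a softmax model satisfying an orthogonality condition. Hunter and Young (2012) leave the error density unspecified and keep the proportions constant.

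The closest work is that of Kitamura and Laage (2018). They establish identification of regression mixtures with unspecified errors, including a version with unrestricted mixing weights. Their use of covariate variation in transforms of the conditional distribution is also our starting point. We know of no earlier result attaining the known-label rate with both the membership mechanism and the error distributions unspecified, even for a finite-dimensional predictor.

Our criterion adapts the principle of minimum distance from independence (Manski, 1983; Brown and Wegkamp, 2002) to an unknown partition. The main new step is Lemma 3, an identity that isolates one group with coefficient bounds free of the error distributions. Its proof uses the classical maximal-volume device (see Goreinov and Tyrtyshnikov, 2001). We combine it with the Turán-type inequality of Nazarov (1994) and the small-ball method of Mendelson (2015).

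Section 2 describes the model and the estimator, and Section 3 states the results. Assumptions, lemmas and proofs follow in Sections 4–6. Section 7 contains concluding remarks.

## 2. FUNCTIONAL MIXTURE REGRESSION WITH ARBITRARY MEMBERSHIP

### 2.1 Eigenbasis representation

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(\mathcal T)$. The curves $X_1,\dots,X_n$ are i.i.d. with covariance operator $G$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots>0$, and its eigenfunctions $\phi_m$ form an orthonormal basis. The functional principal component (FPC) scores are $\xi_m=\langle X-\mu,\phi_m\rangle$, and the prediction norm is $\|b\|_G=\langle Gb,b\rangle^{1/2}$. All of these refer to the pooled population.

We observe curves $\tilde X_i$, which are either the $X_i$ or reconstructions from noisy measurements. Put

$$x_i=\tilde X_i-\frac1n\sum_{j=1}^n\tilde X_j,\qquad \hat G=\frac1n\sum_{i=1}^nx_i\otimes x_i,\qquad \|b\|_n=\langle\hat Gb,b\rangle^{1/2}.$$

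Let $\hat V$ be the span of the first $M$ eigenfunctions of $\hat G$, and let $\hat\Pi$ be the orthogonal projection onto $\hat V$.

### 2.2 Model specification

The responses follow (1.2), and the groups are $\mathcal C_k=\{i:z_i=k\}$. Given all the curves, reconstructions and labels, the errors are independent, and $\varepsilon_i$ has distribution $F_k$ when $i\in\mathcal C_k$. The distributions $F_1,\dots,F_K$ are unknown. They need not be centered, symmetric or continuous.

No model is imposed on the labels. They may be drawn with arbitrary measurable probabilities $\pi_k(X_i)$. They may also be assigned by an adversary who sees all $n$ curves before the errors are drawn.

### 2.3 Model estimation

Write $\iota=\sqrt{-1}$. A *fit of order $L$* consists of a partition $\hat{\mathcal C}_1,\dots,\hat{\mathcal C}_L$ of the subjects and functions $b_1,\dots,b_L\in\hat V$ with $\|b_l\|\le R$. For $i\in\hat{\mathcal C}_l$, the residual is $\hat\varepsilon_i=Y_i-\langle b_l,x_i\rangle$. Let $\hat\gamma_l(u)$ be the average of $e^{\iota u\hat\varepsilon_i}$ over $\hat{\mathcal C}_l$, with $\hat\gamma_l\equiv1$ for an empty part. Dependence between residuals and scores is measured by

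$$D=\max_{l\le L}\ \sup_{|u|\le1}\ \sup_{w\in\hat V}\ \frac1{(1+\|w\|_n)^2}\left|\frac1n\sum_{i\in\hat{\mathcal C}_l}e^{\iota\langle w,x_i\rangle}\{e^{\iota u\hat\varepsilon_i}-\hat\gamma_l(u)\}\right|. \tag{2.1}$$

For each $L$, the minimum of $D$ is attained by continuity and compactness. It is zero when $L=n$.

Let $\hat K$ be the smallest $L$ for which this minimum is at most $n^{-1/4}$. The estimator $(\hat{\mathcal C}_l,\hat\beta_l)_{l\le\hat K}$ is a minimizing fit of order $\hat K$. Its only inputs besides the data are $M$ and $R$.

## 3. THEORETICAL RESULTS

Assumptions (A1)–(A5) are listed in Section 4. They take $\lambda_m\asymp m^{-a}$ and regression functions of Sobolev smoothness $s$. Only (A5) requires separated regression functions and nonvanishing group sizes. Throughout, we set

$$M=\lceil n^{1/(a+2s+1)}\rceil,\qquad \rho_n=(M/n)^{1/2}.$$

Statements involving $O_p$, $o_p$ or probability tending to one are uniform over all distributions satisfying the assumptions with given constants.

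**Theorem 1.** *Under (A1)–(A5), $P(\hat K=K)\to1$. After relabeling the fitted groups,*

$$\max_k\|\hat\beta_k-\beta_k\|_G^2=O_p\big(n^{-(a+2s)/(a+2s+1)}\big), \tag{3.1}$$

$$\max_k\|\hat\beta_k-\beta_k\|^2=O_p\big(n^{-2s/(a+2s+1)}\big). \tag{3.2}$$

*Conversely, fix a predictor distribution satisfying (A1) and (A2), and suppose that $\pi_0<1/K$ and $K\Delta<R\lambda_1^{1/2}$. Let the curves and labels be revealed, and let the errors be standard normal. There is $c>0$ such that, for either loss and all large $n$, every estimator has loss at least $c$ times the stated rate with probability at least $1/2$, under some model satisfying (A1)–(A5).*

Individual labels cannot be recovered when the groups overlap. The fitted groups nevertheless reproduce the characteristic functionals of the curves in the true groups.

**Theorem 2.** *Under (A1)–(A5), with the labeling of Theorem 1, for every $k$ and every fixed $T>0$,*

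$$\sup_{\|w\|\le T}\left|\frac1n\sum_{i\in\hat{\mathcal C}_k}e^{\iota\langle w,X_i\rangle}-\frac1n\sum_{i\in\mathcal C_k}e^{\iota\langle w,X_i\rangle}\right|=o_p(1). \tag{3.3}$$

*Moreover, $|\hat{\mathcal C}_k|-|\mathcal C_k|=o_p(n)$, and the averages of the $X_i$ over $\hat{\mathcal C}_k$ and over $\mathcal C_k$ differ by $o_p(1)$ in $L^2(\mathcal T)$.*

The last theorem allows regression functions to be close or equal, and allows some groups to be small.

**Theorem 3.** *Under (A1)–(A4), $P(\hat K\le K)\to1$. There is $c_0>0$, depending only on $K$, $a$ and $s$, such that for every fixed $\pi_0>0$,*

$$\max_{k:\,|\mathcal C_k|\ge\pi_0n}\ \min_{l\le\hat K}\|\hat\beta_l-\beta_k\|_G=O_p(n^{-c_0}).$$

We do not claim that our $c_0$ is sharp. Slower rates without separation occur already in ordinary finite mixtures (Heinrich and Kahn, 2018).

*Remark.* Suppose that $X$ is a fully observed vector of fixed dimension $M$, with nonsingular covariance and finite fourth moments, and that (A2), (A4) and (A5) hold. The proof of Theorem 1 then applies with $\hat V=\mathbb R^M$ and no truncation error. It gives root-$n$ estimation of the slopes in a mixture of linear experts with arbitrary membership probabilities and unknown error distributions.

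## 4. TECHNICAL ASSUMPTIONS

The constants $K\ge1$, $a>1$, $s>0$, $R>0$, $\kappa\ge1$, $\pi_0>0$ and $\Delta\in(0,1]$ do not depend on $n$.

**(A1)** For all $m$, $\kappa^{-1}m^{-a}\le\lambda_m\le\kappa m^{-a}$ and $E\xi_m^4\le\kappa\lambda_m^2$.

**(A2)** If $J\le2K$ and the vector $(\langle v_j,X-\mu\rangle)_{j\le J}$ has identity covariance matrix, then it has a Lebesgue density bounded by $\kappa$.

No spacing of the eigenvalues is needed. Assumption (A2) holds for Gaussian processes. It also holds when the standardized scores are independent with uniformly bounded densities, by Rudelson and Vershynin (2015) and passage to the limit. It is inherited by mixtures of such laws whose component covariances dominate a fixed positive multiple of $G$.

**(A3)** $E\|\tilde X_i-X_i\|^2\le\kappa\rho_n^2$ for all $i$.

This is trivial for fully observed curves. It holds for smooth paths presmoothed from sufficiently dense measurements.

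**(A4)** The model of Section 2.2 holds. For every $k$,

$$\int y^2\,dF_k(y)\le\kappa,\qquad \sum_m m^{2s}\langle\beta_k,\phi_m\rangle^2\le R^2.$$

**(A5)** $\|\beta_k-\beta_l\|_G\ge\Delta$ for $k\ne l$, and $P(\min_k|\mathcal C_k|\ge\pi_0n)\ge1-\kappa/n$.

## 5. AUXILIARY LEMMAS

We write $\mathbb P_n$ for the average over $i=1,\dots,n$. The letters $c$ and $C$ denote positive constants that may change from line to line. Put

$$\lambda=\lambda_M,\qquad \nu_n=\rho_n\lambda^{-1/2}\asymp M^{-s},\qquad X_i^c=X_i-\mu,\qquad \beta_k^*=\hat\Pi\beta_k.$$

Since $a>1$, we have $M=o(n^{1/2})$ and $\rho_n=o(n^{-1/4})$. By (A3) and $E\|\mathbb P_nX_i^c\|^2\le C/n$,

$$\eta_n:=\big(\mathbb P_n\|x_i-X_i^c\|^2\big)^{1/2}=O_p(\rho_n).$$

We use symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). For independent random signs $\varrho_i$ and 1-Lipschitz functions $\varphi_i$ vanishing at zero, the latter states that

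$$E\sup_t\Big|\sum_i\varrho_i\varphi_i(t_i)\Big|\le2E\sup_t\Big|\sum_i\varrho_it_i\Big|.$$

The first lemma collects standard facts about the estimated eigenspace.

**Lemma 1.** *Assume (A1), (A3) and (A4). With probability tending to one, all $b\in\hat V$ satisfy*

$$\|b\|_n\le2\|b\|_G,\qquad \|b\|_G^2+\lambda\|b\|^2\le4\|b\|_n^2, \tag{5.1}$$

*and all $b\perp\hat V$ satisfy $\|b\|_n^2\le2\lambda\|b\|^2$. Furthermore,*

$$\|\beta_k-\beta_k^*\|=O_p(\nu_n),\qquad \|\beta_k-\beta_k^*\|_n+\|\beta_k-\beta_k^*\|_G=O_p(\rho_n). \tag{5.2}$$

*Proof.* Let $U_i=(G+\lambda)^{-1/2}X_i^c$ and $\mathcal W=\{w:\|w\|_G^2+\lambda\|w\|^2\le1\}$. By (A1) and Minkowski's inequality,

$$E\|U_i\|^2=\sum_m\frac{\lambda_m}{\lambda_m+\lambda}\le CM,\qquad E\|U_i\|^4\le CM^2.$$

Hence $\mathbb P_nU_i\otimes U_i$ differs from its mean by $O_p(Mn^{-1/2})=o_p(1)$ in Hilbert–Schmidt norm. Also,

$$\sup_{w\in\mathcal W}\mathbb P_n\langle w,x_i-X_i^c\rangle^2\le\eta_n^2/\lambda=o_p(1).$$

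Therefore, with probability tending to one,

$$\big|\|b\|_n^2-\|b\|_G^2\big|\le\tfrac18\big(\|b\|_G^2+\lambda\|b\|^2\big)\quad\text{for all }b. \tag{5.3}$$

By the min–max principle, the $M$th eigenvalue of $\hat G$ then lies in $[3\lambda/4,5\lambda/4]$. This proves the claim for $b\perp\hat V$. It also gives $\lambda\|b\|^2\le\frac43\|b\|_n^2$ on $\hat V$, and substitution in (5.3) yields (5.1).

Let $q=s/a$, so that $\nu_n\asymp\lambda^q$ and $\rho_n\asymp\lambda^{q+1/2}$. By (A4), $\beta_k=(G+\lambda)^qh_k$ with $\|h_k\|\le C$. We show that

$$\|(I-\hat\Pi)(G+\lambda)^q\|=O_p(\lambda^q). \tag{5.4}$$

If $q\le1/2$, this follows from $G+\lambda\le2(\hat G+\lambda)$ and operator monotonicity of $t\mapsto t^{2q}$.

If $q>1/2$, use $\|\hat G-G\|_{\mathrm{HS}}=O_p(n^{-1/2}+\eta_n)=O_p(\rho_n)$. Expansion in the two eigenbases gives $\|f(G)-f(\hat G)\|_{\mathrm{HS}}\le\mathrm{Lip}(f)\|G-\hat G\|_{\mathrm{HS}}$, with the Lipschitz constant taken over the two spectra. Thus

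$$\|(G+\lambda)^q-(\hat G+\lambda)^q\|=O_p\{\rho_n\max(1,\lambda^{q-1})\}=O_p(\lambda^q).$$

Since $\|(I-\hat\Pi)(\hat G+\lambda)^q\|\le C\lambda^q$, (5.4) follows again.

This gives the first bound in (5.2). The others follow from $\beta_k-\beta_k^*\perp\hat V$ and (5.3). $\square$

Let $\gamma_k$ be the characteristic function of $F_k$. Let $D_0$ be the value of (2.1) for the true partition and the functions $\beta_k^*$, with $\gamma_k$ in place of $\hat\gamma_k$.

**Lemma 2.** *Under (A1), (A3) and (A4), $D_0=O_p(\rho_n)$. The minimum of $D$ over fits of order $K$ is at most $2D_0$. Consequently, $P(\hat K\le K)\to1$.*

*Proof.* Replacing $Y_i-\langle\beta_k^*,x_i\rangle$ by $\varepsilon_i$ changes the $k$th term of $D_0$ by at most $\|\beta_k-\beta_k^*\|_n+R\eta_n=O_p(\rho_n)$. It remains to bound

$$Z(u,w)=\frac1n\sum_{i\in\mathcal C_k}e^{\iota\langle w,x_i\rangle}\{e^{\iota u\varepsilon_i}-\gamma_k(u)\}.$$

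Condition on the curves, reconstructions and labels. For fixed $u$, the derivatives $\zeta_i=\partial_u\{e^{\iota u\varepsilon_i}-\gamma_k(u)\}$ are independent and centered, with $E|\zeta_i|^2\le\kappa$. Apply symmetrization and contraction to real and imaginary parts. For $T\ge1$, this gives

$$E\sup_{\|w\|_n\le T}|\partial_uZ(u,w)|\le\frac C{\sqrt n}+CE\sup_{\|w\|_n\le T}\Big|\frac1n\sum_{i\in\mathcal C_k}\varrho_i|\zeta_i|\langle w,x_i\rangle\Big|\le CT\rho_n.$$

The last step holds because, for $w\in\hat V$, the vectors $(\langle w,x_i\rangle)_{i\le n}$ lie in a subspace of dimension at most $M$.

Since $Z(0,w)=0$, integration over $|u|\le1$ gives the same bound for $E\sup_{|u|\le1,\|w\|_n\le T}|Z|$. Summing over $T=2^j$ with weights $4^{1-j}$ proves $D_0=O_p(\rho_n)$.

For the fit $(\mathcal C_k,\beta_k^*)_{k\le K}$, taking $w=0$ gives $n^{-1}|\mathcal C_k|\,|\hat\gamma_k(u)-\gamma_k(u)|\le D_0$. That fit therefore has $D\le2D_0=o_p(n^{-1/4})$. $\square$

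From now on, $D$, $\hat\gamma_l$ and the fitted labels $\hat z_i$ refer to the estimator. We work on the event that $\hat K\le K$ and (5.1) holds. Every $b\in\hat V$ with $\|b\|\le R$ then satisfies $\|b\|_n\le R_1:=\max(1,2R\sqrt\kappa)$. Define $\mathcal E=D+D_0$ and

$$\Lambda_i(u)=\gamma_{z_i}(u)e^{\iota u\langle\beta^*_{z_i},x_i\rangle}-\hat\gamma_{\hat z_i}(u)e^{\iota u\langle\hat\beta_{\hat z_i},x_i\rangle}.$$

Use (2.1) with $w+u\hat\beta_l$ in place of $w$, and sum over $l$. Do the same for $D_0$ with $w+u\beta_k^*$. Both sums contain $\mathbb P_ne^{\iota\langle w,x_i\rangle+\iota uY_i}$, which cancels on subtraction. Hence

$$\big|\mathbb P_n[e^{\iota\langle w,x_i\rangle}\Lambda_i(u)]\big|\le C\mathcal E(1+\|w\|_n)^2,\qquad |u|\le1,\ w\in\hat V. \tag{5.5}$$

This is a pathwise inequality, so the dependence of the fitted labels on the responses causes no difficulty. The next lemma is the algebraic tool for isolating one group in (5.5).

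**Lemma 3.** *Let $\mathcal U\subset\mathbb R$ be finite with $|\mathcal U|\ge Jr$. Let $E_1,\dots,E_J$ be subspaces of $\mathbb C^{\mathcal U}$ of dimension at most $r$. There are a set $S\subset\mathcal U$ with $|S|=Jr$ and functions $\Phi_0,\Psi_{v,u}$ on $\mathbb R^J$ such that*

$$\Phi_0(t)f_1(v)=\sum_{u\in S}\Psi_{v,u}(t)\sum_{j=1}^Jf_j(u)e^{\iota ut_j} \tag{5.6}$$

*for all $v\in\mathcal U\setminus S$, $t\in\mathbb R^J$ and $f_j\in E_j$. Here*

$$\Phi_0(t)=\sum_{\sigma:S\to\{1,\dots,J\}}c_\sigma\exp\Big(\iota\sum_{u\in S}ut_{\sigma(u)}\Big),\qquad\max_\sigma|c_\sigma|=1.$$

*Each $\Psi_{v,u}$ has the same form with $S\setminus\{u\}$ in place of $S$, and with coefficients of modulus at most one.*

*Proof.* Let $\mathbf B_j$ be a $|\mathcal U|\times r$ matrix whose columns span $E_j$. Square brackets select rows.

Suppose first that all $r\times r$ minors of all the $\mathbf B_j$ are nonzero. Choose disjoint $r$-element sets $S_1,\dots,S_J\subset\mathcal U$ maximizing

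$$V=\prod_{j=1}^J|\det\mathbf B_j[S_j]|,$$

and let $S$ be their union. Let $\mathbf A(t)$ be the square matrix whose row indexed by $u\in S$ is

$$\big(e^{\iota ut_1}\mathbf B_1[u],\dots,e^{\iota ut_J}\mathbf B_J[u]\big).$$

Let $\mathbf A_{v,u}(t)$ be the matrix obtained by replacing that row with $(\mathbf B_1[v],0,\dots,0)$. Cramer's rule, in its adjugate form, gives

$$\det\mathbf A(t)\,(\mathbf B_1[v],0,\dots,0)=\sum_{u\in S}\det\mathbf A_{v,u}(t)\,\mathbf A(t)[u].$$

Multiplying on the right by the stacked coefficient vectors of $f_1,\dots,f_J$ proves (5.6), with $\Phi_0=\det\mathbf A/V$ and $\Psi_{v,u}=\det\mathbf A_{v,u}/V$.

Expand $\det\mathbf A$ along its $J$ blocks of columns. If $\sigma$ takes each value $r$ times, its coefficient is $\pm\prod_j\det\mathbf B_j[\sigma^{-1}(j)]$. Otherwise its coefficient is zero. The largest modulus is therefore $V$.

The expansion of $\det\mathbf A_{v,u}$ runs over partitions of $(S\setminus\{u\})\cup\{v\}$ that put $v$ in the first block. Because $v\notin S$, each coefficient is again a product of minors on disjoint sets. Its modulus is thus at most $V$.

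For general $\mathbf B_j$, approximate by matrices whose minors are all nonzero. Along a subsequence, $S$ is constant and the bounded coefficients converge. The identity and the normalization pass to the limit. $\square$

We next show that $\Phi_0$ is rarely small at the observed curves. An *$N$-term sum* is a function

$$\Phi(x)=\sum_jc_je^{\iota\langle w_j,x\rangle}$$

with at most $N$ terms, where $|c_j|\le|c_1|=1$, $w_j\in\hat V$, $\|w_j\|_n\le1$, and the $w_j$ span at most $2K$ dimensions. It is *$\theta$-isolated* if $\|w_j-w_1\|_n\ge\theta$ for all $j\ge2$.

**Lemma 4.** *Assume (A1)–(A4), and fix $N$ and $\alpha\in(0,1)$. There is $c>0$ with the following property. If $\theta=\theta_n\in(0,1]$ is nonrandom and $\nu_n\theta^{-2N}\to0$, then, with probability tending to one, every $\theta$-isolated $N$-term sum satisfies $|\Phi(x_i)|^2\ge c\theta^{2N}$ for all but at most $\alpha n$ indices $i$.*

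*Proof.* On the event (5.1), these sums belong to a nonrandom class $\mathcal P$. It is defined by the same conditions on coefficients and dimension, together with $w_j\in2\mathcal W$ and $\|w_j-w_1\|_G\ge\theta/2$ for $j\ge2$.

Fix $\Phi\in\mathcal P$ with at least two terms, since the one-term case is trivial. By (A2),

$$\Phi(X-\mu)=\sum_jc_je^{\iota\omega_j^{\top}\zeta},$$

where $\zeta\in\mathbb R^J$, $J\le2K$, is centered with identity covariance and density at most $\kappa$. Also, $\theta/2\le|\omega_j-\omega_1|\le4$ for $j\ge2$. A random direction and a union bound provide a unit vector $\mathbf e$ with $|(\omega_j-\omega_1)^{\top}\mathbf e|\ge c\theta$ for all $j\ge2$.

On any line $\zeta_0+t\mathbf e$, the sum becomes $f(t)=\sum_ja_je^{\iota\tau_jt}$, with $|a_1|=1$ and $c\theta\le|\tau_j-\tau_1|\le4$ for $j\ge2$. If $\mathsf S$ is the unit shift, then

$$\Big\{\prod_{j\ge2}(\mathsf S-e^{\iota\tau_j})f\Big\}(0)=a_1\prod_{j\ge2}(e^{\iota\tau_1}-e^{\iota\tau_j}).$$

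The left side is a combination of $f(0),\dots,f(N-1)$ with total coefficient mass at most $2^N$. Therefore $\sup_{[0,N]}|f|\ge c\theta^N$.

Nazarov's (1994) inequality applies to a sum $f$ of at most $N$ exponentials with purely imaginary exponents. For an interval $I$ and a subset $B\subset I$ of positive measure, it states that

$$\sup_I|f|\le(C_0|I|/|B|)^{N-1}\sup_B|f|,$$

where $C_0$ is absolute. Hence, for $T\ge N$ and $y\le1$, the set $\{|t|\le T:|f(t)|\le y\theta^N\}$ has measure at most $CTy^{1/N}$. Chebyshev's inequality and Fubini's theorem give

$$P\{|\Phi(X-\mu)|\le y\theta^N\}\le2K/T^2+CT^{2K}y^{1/N}.$$

Choose $T$, and then $y$, so that the right side is at most $\alpha/2$.

Put $h=y^2\theta^{2N}/2$. Let $\chi$ equal one on $[0,h]$, equal zero on $[2h,\infty)$, and be linear in between. Then $E\chi(|\Phi(X-\mu)|^2)\le\alpha/2$.

The function $|\Phi|^2$ is a combination, with bounded coefficients, of at most $2N^2$ sines and cosines of $\langle w,\cdot\rangle$ with $w\in4\mathcal W$. Symmetrization and two applications of contraction give

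$$E\sup_{\Phi\in\mathcal P}\big|\mathbb P_n\chi(|\Phi(X_i^c)|^2)-E\chi(|\Phi(X-\mu)|^2)\big|\le\frac Ch\big(n^{-1/2}+E\|\mathbb P_n\varrho_iU_i\|\big)\le\frac{C\rho_n}h.$$

Replacing $X_i^c$ by $x_i$ changes the average by at most $C\eta_n/(h\sqrt\lambda)=O_p(\nu_n/h)$. Both errors are $o_p(1)$. Thus, with probability tending to one, $\mathbb P_n\chi(|\Phi(x_i)|^2)\le\alpha$ for all $\Phi\in\mathcal P$. $\square$

We now fix integers depending only on $K$:

$$r=2K+1,\qquad H=2Kr+2,\qquad N=(2K)^H,\qquad p=2N(H+1).$$

For $\delta\in(0,1]$, define the set of frequencies

$$\mathcal U_\delta=\big\{\kappa^{-1/2}\{\delta/(8R_1)\}^h:\ h=1,\dots,H\big\}.$$

By (A4) and $\cos y\ge1-y^2/2$,

$$\operatorname{Re}\gamma_k(u)\ge1/2\qquad\text{for all }u\in\mathcal U_\delta\text{ and all }k. \tag{5.7}$$

**Lemma 5.** *Assume (A1)–(A4). Fix $\alpha\in(0,1)$, and let $\delta=\delta_n\in(0,1]$ be nonrandom with $\nu_n\delta^{-p}\to0$. With probability tending to one, the following holds simultaneously for all choices of the objects below.*

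*Let $J\le2K$, and let $g_1,\dots,g_J\in\hat V$ satisfy $\|g_j\|\le R$ and $\|g_j-g_l\|_n\ge\delta$ for $j\ne l$. Let $E_j\subset\mathbb C^{\mathcal U_\delta}$ be subspaces of dimension at most $r$, and let $f_{ij}\in E_j$. Put*

$$\mathcal R=\max_{u\in\mathcal U_\delta}\mathbb P_n\Big|\Lambda_i(u)-\sum_jf_{ij}(u)e^{\iota u\langle g_j,x_i\rangle}\Big|.$$

*Then there are distinct $v_1,v_2\in\mathcal U_\delta$ and an $N$-term sum $\Phi$ with two properties. First, the weights $W_i=|\Phi(x_i)|^2\in[0,N^2]$ are at least $c\delta^p$ for all but at most $\alpha n$ indices. Second,*

$$\big|\mathbb P_n[W_ie^{\iota\langle w,x_i\rangle}f_{i1}(v)]\big|\le C(\mathcal E+\mathcal R)(1+\|w\|_n)^2 \tag{5.8}$$

*for $v\in\{v_1,v_2\}$ and all $w\in\hat V$. The constants do not depend on $\delta$.*

*Proof.* Apply Lemma 3 to $\mathcal U_\delta$. Since $H\ge Jr+2$, two frequencies $v_1,v_2$ lie outside $S$. Substitute $t_j=\langle g_j,x\rangle$ in $\Phi_0$ to obtain $\Phi$.

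The frequencies of $\Phi$ are $w_\sigma=\sum_{u\in S}ug_{\sigma(u)}$, and they satisfy $\|w_\sigma\|_n\le1/7$. For $\sigma\ne\sigma'$, let $u$ be the largest element of $S$ at which the two maps differ. Then

$$\|w_\sigma-w_{\sigma'}\|_n\ge u\delta-2R_1\sum_{u'\in S,\,u'<u}u'\ge\tfrac57u\delta\ge c\delta^{H+1}.$$

Thus $\Phi$ is a $c\delta^{H+1}$-isolated $N$-term sum, and Lemma 4 gives the first property.

For the second, evaluate (5.6) at $t_j=\langle g_j,x_i\rangle$ and $f_j=f_{ij}$. Multiply by $\overline{\Phi(x_i)}e^{\iota\langle w,x_i\rangle}$ and average over $i$. Replacing the inner sum by $\Lambda_i(u)$ costs at most $HN^2\mathcal R$. What remains is a sum of at most $HN^2$ averages of the form (5.5). Their coefficients have modulus at most one, and their frequencies have norm at most $\|w\|_n+1$. This proves (5.8). $\square$

The final lemma shows that no large group is missed.

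**Lemma 6.** *Assume (A1)–(A4), and fix $\pi_0\in(0,1]$. Let $\delta_0=\delta_{0,n}\in(0,1]$ be nonrandom with $(\nu_n+n^{-1/4})\delta_0^{-p^{2K}}\to0$. With probability tending to one, every $k$ with $|\mathcal C_k|\ge\pi_0n$ satisfies $\min_l\|\beta_k^*-\hat\beta_l\|_n\le\delta_0$.*

*Proof.* Define $\delta_{h+1}=c_*\delta_h^p$ for $0\le h<2K$, where the constant $c_*\le1/(2K)$ is chosen below. For these $h$ we have $\delta_h^p\ge c\delta_0^{p^{2K}}$. Lemma 5 therefore applies to each of them, with $\alpha=\pi_0/4$. We may also assume that $\mathcal E\le2n^{-1/4}$, which is $o(\delta_h^p)$.

Regard $\beta_1^*,\dots,\beta_K^*,\hat\beta_1,\dots,\hat\beta_{\hat K}$ as at most $2K$ indexed vertices. At level $h$, join two vertices when their $\|\cdot\|_n$-distance is less than $\delta_h$. The connected components refine as $h$ increases, so they coincide at two successive levels $h$ and $h+1\le2K$. These components are at least $\delta_h$ apart, and each has diameter at most $2K\delta_{h+1}\le\delta_0$.

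Suppose that the component containing $\beta_k^*$ contains no fitted function. Number it first, and choose a representative $g_j$ from each component. Let $E_j$ be spanned by those $\gamma_l$ and $\hat\gamma_l$ whose vertices lie in component $j$. Set

$$f_{ij}=1\{\beta^*_{z_i}\text{ is in component }j\}\gamma_{z_i}-1\{\hat\beta_{\hat z_i}\text{ is in component }j\}\hat\gamma_{\hat z_i}.$$

Then $\mathcal R\le4K^2\delta_{h+1}$.

By (5.7), $\operatorname{Re}f_{i1}(v_1)$ is nonnegative for every $i$ and is at least $1/2$ on $\mathcal C_k$. Taking real parts in (5.8) with $w=0$ yields

$$c\delta_h^p\le C(\mathcal E+4K^2c_*\delta_h^p).$$

Here $c$ and $C$ do not depend on $c_*$. For sufficiently small $c_*$ and large $n$, this is impossible. The component therefore contains some $\hat\beta_l$. $\square$

## 6. PROOFS OF MAIN THEOREMS

*Proof of Theorem 1.* We first determine the number of groups. By (A5) and Lemma 1, with probability tending to one, the $\beta_k^*$ are at least $\Delta/4$ apart in $\|\cdot\|_n$. Apply Lemma 6 with a constant $\delta_0\le\Delta/16$, to be chosen below. Different true groups must then be matched to different fitted functions. Since $\hat K\le K$, we obtain $\hat K=K$. After relabeling,

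$$d:=\max_k\|\beta_k^*-\hat\beta_k\|_n\le\delta_0.$$

The estimator now minimizes $D$ among fits of order $K$. By Lemma 2, $\mathcal E\le3D_0=O_p(\rho_n)$.

We next show that $d\le C\mathcal E$. The constants below may depend on $\Delta$, but not on $\delta_0$. Assume that $d>0$, and number the groups so that the maximum is attained at $k=1$. Put $\tau_{ik}=\langle\beta_k^*-\hat\beta_k,x_i\rangle$. Apply Lemma 5 with $\delta=\Delta/8$, $\alpha=\pi_0/4$, $g_k=\hat\beta_k$, and

$$f_{ik}(u)=1\{z_i=k\}\gamma_k(u)(1+\iota u\tau_{ik})-1\{\hat z_i=k\}\hat\gamma_k(u).$$

These functions lie in the span of $\gamma_k(u)$, $u\gamma_k(u)$ and $\hat\gamma_k(u)$, which has dimension at most $3\le r$. Taylor's formula gives $\mathcal R\le Kd^2$.

To remove the fitted labels, choose a unit vector $(\vartheta_1,\vartheta_2)\in\mathbb C^2$ with $\sum_j\vartheta_j\hat\gamma_1(v_j)=0$. Define

$$A_0=\sum_{j=1}^2\vartheta_j\gamma_1(v_j),\qquad A_1=\iota\sum_{j=1}^2v_j\vartheta_j\gamma_1(v_j).$$

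Combining the two instances of (5.8) gives, for $w\in\hat V$ with $\|w\|_n\le1$,

$$\Big|\frac1n\sum_{i\in\mathcal C_1}W_ie^{\iota\langle w,x_i\rangle}(A_0+A_1\tau_{i1})\Big|\le C(\mathcal E+d^2). \tag{6.1}$$

We have $|v_1-v_2|\ge c$, and $|\gamma_1(v_j)|\ge1/2$ by (5.7). Solving the two equations defining $A_0,A_1$ for $\vartheta_j\gamma_1(v_j)$ therefore shows that $|A_0|+|A_1|\ge c$.

Also, $|A_1|\le2$ and $n^{-1}\sum_{i\in\mathcal C_1}W_i\ge c$. Taking $w=0$ in (6.1) thus gives $|A_0|\le C(\mathcal E+d)$. If $\delta_0$ is small enough, it follows that $|A_1|\ge c$ with probability tending to one.

Divide (6.1) by $A_1$, and put

$$y_i=\frac{\tau_{i1}+\operatorname{Re}(A_0/A_1)}d,\qquad \psi(y)=\frac{1-\cos y}y=\int_0^1\sin(ty)\,dt.$$

The sequence $\psi(y_i)$ is an average of unimodular multiples of the sequences $e^{\iota\langle w,x_i\rangle}$, with $w=\pm t(\beta_1^*-\hat\beta_1)/d$ and $0\le t\le1$. All of these $w$ satisfy $\|w\|_n\le1$. We may therefore replace the exponential in (6.1) by $\psi(y_i)$. Since $\psi$ is real, taking real parts gives

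$$\frac dn\sum_{i\in\mathcal C_1}W_i(1-\cos y_i)\le C(\mathcal E+d^2). \tag{6.2}$$

Now $2(1-\cos y_i)=|1-e^{\iota y_i}|^2$, and $1-e^{\iota y_i}$ is a 1-isolated two-term sum evaluated at $x_i$. By Lemma 4, $1-\cos y_i\ge c$ outside a set of at most $\pi_0n/4$ indices. By Lemma 5, $W_i\ge c$ outside another such set. At least $\pi_0n/2$ members of $\mathcal C_1$ satisfy both bounds, however the labels were assigned. All terms of the sum in (6.2) are nonnegative, so

$$d\le C(\mathcal E+d^2).$$

Choose $\delta_0$ so that $C\delta_0\le1/2$ as well. Then $d\le2C\mathcal E=O_p(\rho_n)$. Lemma 1 now gives

$$\|\hat\beta_k-\beta_k\|_G\le2d+O_p(\rho_n)=O_p(\rho_n),$$

$$\|\hat\beta_k-\beta_k\|\le2d\lambda^{-1/2}+O_p(\nu_n)=O_p(\nu_n).$$

These are (3.1) and (3.2).

The converse is the usual argument for a single FLM. Assign the labels cyclically, and start from $\beta_k=k\Delta\lambda_1^{-1/2}\phi_1$. Add to $\beta_1$ the perturbation

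$$c_1M^{-s-1/2}\sum_{m=M+1}^{2M}\omega_m\phi_m,\qquad\omega\in\{0,1\}^M.$$

For small $c_1$ and large $n$, these models satisfy (A4) and (A5).

The Varshamov–Gilbert lemma gives at least $2^{M/8}$ vectors $\omega$ at mutual Hamming distance at least $M/8$. The corresponding functions have squared distances at least $cc_1^2M^{-2s}$ in $\|\cdot\|$ and $cc_1^2M^{-a-2s}$ in $\|\cdot\|_G$. Relabeling cannot reduce these distances for large $n$, because the groups remain separated. The Kullback–Leibler divergences between the labeled samples are at most $Cc_1^2nM^{-a-2s}\le Cc_1^2M$. For small $c_1$, Fano's inequality completes the proof (Tsybakov, 2009, Chapter 2). $\square$

*Proof of Theorem 2.* Number the groups so that $k=1$, and fix $\alpha\in(0,1)$. Apply Lemma 5 with $\delta=\min(\alpha,\Delta/8)$, $g_j=\hat\beta_j$, and

$$f_{ij}=1\{z_i=j\}\gamma_j-1\{\hat z_i=j\}\hat\gamma_j.$$

By the preceding proof, $\mathcal R\le Kd=o_p(1)$ and $\mathcal E=o_p(1)$.

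For a fixed integer $\ell$, put $\tilde W_i=1-(1-W_i/N^2)^\ell\in[0,1]$. This is $W_i$ times a polynomial in $W_i$. That polynomial is a sum of boundedly many exponentials in $x_i$, with bounded coefficients and bounded frequencies in $\hat V$. Hence (5.8) gives

$$\mathbb P_n[\tilde W_ie^{\iota\langle w,x_i\rangle}f_{i1}(v_1)]=o_p(1),$$

uniformly over $w\in\hat V$ with $\|w\|_n$ bounded.

Choose $\ell$ so that $\tilde W_i\ge1-\alpha$ whenever $W_i\ge c\delta^p$. Then $\mathbb P_n(1-\tilde W_i)\le2\alpha$, so removing $\tilde W_i$ costs at most $4\alpha$.

Let $I_i=1\{z_i=1\}-1\{\hat z_i=1\}$. Since $v_1\le\alpha$,

$$\mathbb P_n|f_{i1}(v_1)-I_i|\le\alpha\big(\sqrt\kappa+\mathbb P_n|Y_i|+R\,\mathbb P_n\|x_i\|\big).$$

The bracket is $O_p(1)$ and does not depend on $\alpha$. As $\alpha$ is arbitrary, $\mathbb P_n[I_ie^{\iota\langle w,x_i\rangle}]=o_p(1)$, with the same uniformity in $w$.

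For a general $w$ with $\|w\|\le T$, Lemma 1 gives $\|\hat\Pi w\|_n\le CT$ and

$$\mathbb P_n|\langle w,X_i^c\rangle-\langle\hat\Pi w,x_i\rangle|\le T(\eta_n+\sqrt{2\lambda})=o_p(1).$$

Replacing $X_i^c$ by $X_i$ only multiplies the average by a number of modulus one. This proves (3.3), and $w=0$ gives the assertion on group sizes.

Finally, $|\sin y-y|\le y^2$ implies that, for every $t>0$,

$$\|\mathbb P_nI_iX_i^c\|\le t^{-1}\sup_{\|w\|\le t}\big|\mathbb P_n[I_ie^{\iota\langle w,X_i^c\rangle}]\big|+t\,\mathbb P_n\|X_i^c\|^2.$$

Let $n\to\infty$ and then $t\to0$. The left side is therefore $o_p(1)$. Together with the result on sizes and (A5), this proves the assertion on mean curves. $\square$

*Proof of Theorem 3.* The statement on $\hat K$ is part of Lemma 2. Choose $c_0>0$ such that

$$c_0p^{2K}<\min\{1/4,\ s/(a+2s+1)\}.$$

Lemma 6 then applies with $\delta_0=n^{-c_0}$. By Lemma 1, every group with at least $\pi_0n$ members satisfies $\min_l\|\hat\beta_l-\beta_k\|_G\le2\delta_0+O_p(\rho_n)=O_p(n^{-c_0})$. $\square$

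## 7. CONCLUDING REMARKS

Under (A1)–(A5), independence of error and predictor within groups is enough to recover the latent regression structures at the known-label rate. Correct models for membership or for the errors can improve the constants, but not this minimax rate.

Several limitations remain. The criterion (2.1) involves a search over partitions, and we give no polynomial-time algorithm for it. The constants deteriorate rapidly with $K$ and $1/\Delta$. The choice of $M$ uses $a$ and $s$, and (A3) excludes sparse longitudinal designs. The optimal rate without separation is left open.
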